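# The Efficient Multivariate Median: Empirical Likelihood Weighting With Infinitely Many Sign Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how accurately a multivariate median can be estimated. The model is angular symmetry about an unknown center, under which the spatial, componentwise and halfspace medians have a common target. We find the exact local asymptotic minimax bound, assuming neither smoothness nor a density. A single empirical likelihood weighted spatial median attains the bound throughout the model, and its breakdown point tends to 1/2. Three consequences are derived: (1) the spatial median is efficient only on an explicit family of distributions, (2) the halfspace median is inefficient at every positive density with finite Fisher information, and (3) at well-conditioned symmetric log-concave densities, the efficient median loses only a fraction $O(1/d)$ of the parametric information.

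## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector $X$ with distribution $Q$ on $\mathbb R^d$, where $d\ge2$ is fixed. Let $S(x)=x/\|x\|$, with $S(0)=0$. Our target is an unknown point $\theta=\theta(Q)$ for which $U=S(X-\theta)$ and $R=\|X-\theta\|$ satisfy

- **(AS)** $U$ and $-U$ have the same distribution.
- **(M)** $Q$ is not concentrated on a line, and $E(R^{-q})<\infty$ for some $q\in(1,2]$.

Let $\mathcal Q$ be the set of all such $Q$. The center $\theta$ is unique, since it minimizes the strictly convex function $t\mapsto E(\|X-t\|-\|X\|)$.

Condition (AS) is the *angular symmetry* of Liu (1990). If $Q$ has a density, it says exactly that $c^\top\theta$ is a median of $c^\top X$ for every $c$; see Rousseeuw and Struyf (2004) and Dutta, Ghosh and Chaudhuri (2011). It is therefore the natural model in which to compare multivariate medians (Zuo and Serfling, 2000). Condition (M) is weaker than the locally bounded density assumed by Chaudhuri (1992).

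Efficiency comparisons have so far concerned particular medians. Brown (1983) computed the efficiency of the spatial median at normal distributions. Magyar and Tyler (2011) compared it with its affine equivariant version at elliptical distributions. Further comparisons are in Dhar and Chaudhuri (2011) and Baringhaus and Grübel (2022). Optimal estimators are known in other models: Stone (1975) treated univariate symmetry, Hössjer and Croux (1995) spherical symmetry, and Newey and Powell (1990) a scalar conditional median. We know of no information bound or efficient estimator under (AS).

Wang and Peng (2023) improved the spatial median by empirical likelihood (EL) weights. Their side information is that the marginal medians are known, or that a projection is symmetric about a known value. They asked how much information the componentwise median loses, and remarked that truncating the weights for robustness would cost efficiency.

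Our starting point is that the mere existence of a center is already side information. Let $\mathcal A$ be the space of odd $C^1$ functions on $\mathbb R^d\setminus\{0\}$ that are homogeneous of degree zero. We identify such functions with functions on the unit sphere. Then (AS) amounts to the infinitely many constraints $E\,a(X-\theta)=0$, $a\in\mathcal A$. The spatial median uses only $d$ of them.

In analogy with Huber's (1964) variational Fisher information, define
$$
\mathcal I_Q(h)=\sup_{a\in\mathcal A}\big\{2E\,\partial_ha(X-\theta)-E\,a^2(U)\big\},\qquad h\in\mathbb R^d, \tag{1.1}
$$
where $\partial_h$ is the directional derivative. This is the squared $L_2$-norm of the linear functional $a\mapsto E\,\partial_ha(X-\theta)$, so $\mathcal D=\{h:\mathcal I_Q(h)<\infty\}$ is a subspace. By the Riesz theorem, there is an a.s. unique odd, square-integrable, $\mathcal D$-valued function $\ell$ with
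$$
E\,\partial_ha(X-\theta)=E\big(a(U)\,h^\top\ell(U)\big),\qquad a\in\mathcal A,\ h\in\mathcal D. \tag{1.2}
$$
On $\mathcal D$ we have $\mathcal I_Q(h)=E(h^\top\ell)^2$. The matrix $K=E(R^{-1}(\mathbf I-UU^\top))$ is positive definite by (M). Taking $a=h^\top S$ shows that $\mathcal I_Q(h)>0$ for $h\ne0$. With $^+$ denoting the Moore–Penrose inverse, set
$$
\Sigma=\big(E(\ell\ell^\top)\big)^+,\qquad \varphi=\Sigma\ell .
$$
Then $\operatorname{Var}(\varphi)=\Sigma$ and $c^\top\Sigma c=\sup_h\{2c^\top h-\mathcal I_Q(h)\}$.

Let $\mathbf a\in\mathcal A^d$ have Jacobian $\dot{\mathbf a}$ with $E\dot{\mathbf a}(X-\theta)=\mathbf I$. Then (1.2) gives $E(\mathbf a\varphi^\top)=\Sigma$, whence
$$
\operatorname{Var}(\mathbf a)=\Sigma+\operatorname{Var}(\mathbf a-\varphi). \tag{1.3}
$$

Our efficiency criterion is the local asymptotic minimax risk over small neighborhoods, in the manner of Koshevnik and Levit (1976). Fix $M>E_Q(R^{-q})$. Let $\mathcal U_\epsilon$ consist of those $P\in\mathcal Q$ at Prokhorov distance less than $\epsilon$ from $Q$ that satisfy $E_P\|X-\theta(P)\|^{-q}<M$. Let the loss $\Lambda\geq0$ be bounded, continuous and even, with convex sublevel sets. Put
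$$
r_n(T,\epsilon)=\sup_{P\in\mathcal U_\epsilon}E_P\,\Lambda\big(\sqrt n\,(T-\theta(P))\big).
$$

**Theorem 1.1.** *Let $Q\in\mathcal Q$.*

*(i) For every $\epsilon>0$ and every sequence of estimators $T_n$,*
$$
\liminf_{n\to\infty}r_n(T_n,\epsilon)\ge\int\Lambda\,d\mathcal N(0,\Sigma).
$$
*If $Q$ has a density, this remains true with the total variation distance in place of the Prokhorov distance.*

*(ii) The estimator $\hat\theta_n$ in (2.3), with $\lambda=1/\log n$, uses no knowledge of $Q$, $q$, $M$ or $\Lambda$, and satisfies*
$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}r_n(\hat\theta_n,\epsilon)=\int\Lambda\,d\mathcal N(0,\Sigma).
$$
*Its breakdown point tends to $1/2$. Under $Q$,*
$$
\hat\theta_n=\theta+\frac1n\sum_{j=1}^n\varphi(X_j-\theta)+o_p(n^{-1/2}), \tag{1.4}
$$
*so that $\sqrt n(\hat\theta_n-\theta)\Longrightarrow\mathcal N(0,\Sigma)$.*

Singular $\Sigma$, including $\Sigma=0$, is covered. Part (i) cannot be obtained by computing a tangent space at $Q$. Theorem 3.2 exhibits Hölder continuous densities at which that computation gives the bound zero, although $\Sigma$ is positive definite.

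We proceed as follows. Section 2 constructs the estimator, and Section 3 proves the lower bound. Section 4 gives $\ell$ in closed form and examines the classical medians. Section 5 compares the bound with maximum likelihood. The Appendix states the results that we quote.

## 2. The EL-weighted spatial median with unknown center

**The constraints.** Let $\alpha$ run over the multi-indices of odd order, beginning with those of order one, and set
$$
\mathbf u(x)=\big(S(x)^\alpha/\sqrt{\alpha!}\,\big)_\alpha .
$$
The first $d$ coordinates form $S(x)$, and $\mathbf u(x)^\top\mathbf u(y)=\sinh(S(x)^\top S(y))$. As a map into the Hilbert space of square-summable sequences, $\mathbf u$ is smooth away from the origin and homogeneous of degree zero. Hence $\mathbf u(x)$, $\|x\|\dot{\mathbf u}(x)$ and $\|x\|^2\ddot{\mathbf u}(x)$ are bounded. Treating $\|t\|<\|x\|/2$ and $\|t\|\ge\|x\|/2$ separately, we get
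$$
\|\mathbf u(x-t)-\mathbf u(x)\|\le C\frac{\|t\|}{\|x\|},\qquad
\|\mathbf u(x-t)-\mathbf u(x)+\dot{\mathbf u}(x)t\|\le C\frac{\|t\|^q}{\|x\|^q}. \tag{2.1}
$$

**The estimator.** Let $\tilde\theta_n$ be a sample spatial median, and put
$$
\hat{\mathbf u}_j=\mathbf u(X_j-\tilde\theta_n),\qquad
\hat\Gamma=\frac1n\sum_{j=1}^n\dot{\mathbf u}(X_j-\tilde\theta_n)\,\mathbf 1\big[\|X_j-\tilde\theta_n\|\ge n^{-1/2}\big].
$$
For $\lambda\in(0,1)$, let $\hat\zeta$ maximize
$$
\frac1n\sum_{j=1}^n\log(1+\zeta^\top\hat{\mathbf u}_j)-\frac\lambda2\|\zeta\|^2
\quad\text{subject to}\quad\hat\Gamma^\top\zeta=0. \tag{2.2}
$$
The restriction retains those combinations of constraints that are insensitive to the estimated center. The problem is strictly concave. Its solution lies in the span of the $\hat{\mathbf u}_j$ and the columns of $\hat\Gamma$, so it has at most $n+d$ unknowns.

Let $w_j$ be the EL-weight $1/(1+\hat\zeta^\top\hat{\mathbf u}_j)$, truncated to $[1-\sqrt\lambda,1+\sqrt\lambda]$. Define
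$$
\hat\theta_n\in\arg\min_{s\in\mathbb R^d}\sum_{j=1}^nw_j\|X_j-s\|. \tag{2.3}
$$
Weighting the spatial median in this way is due to Wang and Peng (2023). The quadratic penalty is the regularization of Carrasco and Florens (2000); see Kremer, Zhu, Muandet and Schölkopf (2022) for an EL version.

**Remark 2.1.** Suppose that $k<n(1-\sqrt\lambda)/2$ observations are replaced arbitrarily. The objective in (2.3) at $s$, minus its value at $0$, is at least
$$
\big((n-k)(1-\sqrt\lambda)-k(1+\sqrt\lambda)\big)\|s\|-4\sum\|X_j\|,
$$
where the sum is over the unaltered observations. The coefficient of $\|s\|$ is positive, so $\hat\theta_n$ stays bounded. The breakdown point is thus at least $(1-\sqrt\lambda)/2$. Its limit $1/2$ is the largest possible for a translation equivariant estimator (Lopuhaä and Rousseeuw, 1991).

**Asymptotic normality.** Set $W=E(\mathbf u\mathbf u^\top)(X-\theta)$ and $\Gamma=E\dot{\mathbf u}(X-\theta)$. The top $d\times d$ block of $\Gamma$ is $K$, so $\Gamma$ is injective. Define
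$$
B=W+\lambda\mathbf I,\qquad\Sigma_\lambda=(\Gamma^\top B^{-1}\Gamma)^{-1},\qquad L=\Sigma_\lambda\Gamma^\top B^{-1},\qquad\varphi_\lambda=L\mathbf u .
$$
Since $LBL^\top=\Sigma_\lambda$, we have
$$
L\Gamma=\mathbf I,\qquad\operatorname{Var}(\varphi_\lambda)\preceq\Sigma_\lambda,\qquad\|L\|^2\le\|\Sigma_\lambda\|/\lambda. \tag{2.4}
$$

**Lemma 2.1.** *As $\lambda\downarrow0$, $\Sigma_\lambda$ decreases to $\Sigma$, and $\varphi_\lambda(U)\to\varphi(U)$ in $L_2(Q)$.*

*Proof.* Write
$$
\mathcal I_\lambda(h)=h^\top\Sigma_\lambda^{-1}h=\sup_\zeta\{2\zeta^\top\Gamma h-\zeta^\top W\zeta-\lambda\|\zeta\|^2\}.
$$
The functions $\zeta^\top\mathbf u$ belong to $\mathcal A$. They include the odd polynomials on the sphere, which are $C^1$-dense in $\mathcal A$. Thus $\mathcal I_\lambda\uparrow\mathcal I_Q$, and $\Sigma_\lambda$ decreases to some $\Sigma_0\succeq\Sigma$. For $\lambda\le\mu$,
$$
c^\top\Sigma_\lambda c=2c^\top\Sigma_\lambda c-\mathcal I_\lambda(\Sigma_\lambda c)\le2c^\top\Sigma_\lambda c-\mathcal I_\mu(\Sigma_\lambda c).
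$$
Letting $\lambda\to0$ and then $\mu\to0$ gives $c^\top\Sigma_0c\le2c^\top\Sigma_0c-\mathcal I_Q(\Sigma_0c)\le c^\top\Sigma c$. Finally, $\operatorname{Var}(\varphi_\lambda-\varphi)\preceq\Sigma_\lambda-\Sigma$ by (1.3) and (2.4). ∎

**Theorem 2.1.** *Suppose that $Q_n\in\mathcal Q$ converges weakly to $Q\in\mathcal Q$ and that $\sup_nE_{Q_n}\|X-\theta(Q_n)\|^{-q}<\infty$. Let $\lambda=\lambda_n\to0$ with $n^{q-1}\lambda_n^3\to\infty$. Then, under $Q_n$, the sequence $\sqrt n(\hat\theta_n-\theta(Q_n))$ is tight, and each of its limit laws is $\mathcal N(0,V)$ for some $V\preceq\Sigma$. If $Q_n=Q$ for all $n$, then (1.4) holds.*

*Proof of Theorem 2.1.* The coordinates of $\theta(Q_n)$ are marginal medians, so they are bounded by tightness. By Fatou's lemma, no limit point of $\theta(Q_n)$ is an atom of $Q$. Every limit point is therefore a center of $Q$, and $\theta(Q_n)\to\theta(Q)$. By translation we may take all centers to be $0$.

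In this proof, $W,\Gamma,K,B,L$ and $\Sigma_\lambda$ are computed at $Q_n$. By uniform integrability, $W$ and $\Gamma$ converge in norm to their values at $Q$. In particular, $\Sigma_\lambda\preceq\Sigma_1=O(1)$. Put $b=n^{-1/2}$ and $\rho=b^{q-1}$. Then $b\le\rho=o(\lambda^{3/2})$.

*Step 1: weighted spatial medians.* Let $\bar{\mathbf u}$ and $\bar\Gamma$ be the averages of $\mathbf u(X_j)$ and $\dot{\mathbf u}(X_j)$. Clearly $\bar{\mathbf u}=O_p(b)$. Split the summands of $\bar\Gamma$ according to whether $\|X_j\|<b$. Since
$$
E(R^{-1}\mathbf 1[R<b])=O(\rho),\qquad n^{-1}E(R^{-2}\mathbf 1[R\ge b])=O(b^q)=O(\rho^2),
$$
we get $\bar\Gamma-\Gamma=O_p(\rho)$.

Consider any nonnegative random weights with $\max_j|w_j-1|=o_p(1)$, and let $\Psi(s)=n^{-1}\sum_jw_jS(X_j-s)$. By (2.1), for every fixed $c$,
$$
\Psi(s)=\Psi(0)-Ks+o_p(b)\quad\text{uniformly in }\|s\|\le cb .
$$
Suppose that $t$ and $\Psi(t)$ are $O_p(b)$, and set $s_0=t+K^{-1}\Psi(t)$. For each $\epsilon>0$, with probability tending to one, $-e^\top\Psi(s_0+\epsilon be)>0$ for all unit vectors $e$. As $-\Psi$ is a subgradient of the convex function $n^{-1}\sum_jw_j\|X_j-s\|$, all its minimizers then lie within $\epsilon b$ of $s_0$. Hence every minimizer equals
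$$
t+K^{-1}\Psi(t)+o_p(b). \tag{2.5}
$$
Taking $w_j=1$ and $t=0$ shows that $\tilde\theta_n=O_p(b)$, with influence function $K^{-1}S$. From now on, $t=\tilde\theta_n$.

*Step 2: estimated constraints.* For $\|t\|\le cb$ with $c\ge1$,
$$
\big\|\dot{\mathbf u}(x-t)\mathbf 1[\|x-t\|\ge b]-\dot{\mathbf u}(x)\big\|\le C_c\,\rho\,\|x\|^{-q}.
$$
Indeed, the left side is $O(b/\|x\|^2)$ when $\|x\|\ge2cb$, and $O(1/\|x\|)$ otherwise. Let $\hat W=n^{-1}\sum_j\hat{\mathbf u}_j\hat{\mathbf u}_j^\top$. The last display and (2.1) yield
$$
\hat\Gamma-\Gamma=O_p(\rho),\qquad\hat W-W=O_p(b),\qquad\frac1n\sum_j\hat{\mathbf u}_j=\bar{\mathbf u}-\Gamma t+O_p(b\rho). \tag{2.6}
$$

*Step 3: the multiplier.* The maximum in (2.2) is nonnegative, and $\log(1+y)\le y$. Therefore
$$
\|\hat\zeta\|\le\frac2\lambda\Big\|\frac1n\sum_j\hat{\mathbf u}_j\Big\|=O_p(b/\lambda)=o_p(\sqrt\lambda).
$$
So, with probability tending to one, no weight is truncated. On that event, the Lagrange condition reads
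$$
\frac1n\sum_jw_j\hat{\mathbf u}_j=\lambda\hat\zeta+\hat\Gamma\eta\quad\text{for some }\eta\in\mathbb R^d. \tag{2.7}
$$
Write $y_j=\hat\zeta^\top\hat{\mathbf u}_j$, so that $w_j=1-y_j+w_jy_j^2$ and $w_jy_j=y_j-w_jy_j^2$. Multiplying (2.7) by $\hat\zeta^\top$ gives $\sum_jw_jy_j\ge0$. Hence
$$
\frac1n\sum_jw_jy_j^2\le\frac1n\sum_jy_j=O_p(b^2/\lambda).
$$
The left side of (2.7) is thus $n^{-1}\sum_j\hat{\mathbf u}_j-\hat W\hat\zeta+O_p(b^2/\lambda)$. It follows that $\eta=O_p(b/\lambda)$. Using (2.6), we obtain
$$
B\hat\zeta+\Gamma(t+\eta)=\bar{\mathbf u}+e_1,\qquad\Gamma^\top\hat\zeta=e_2,
$$
where $\|e_1\|+\|e_2\|=O_p(b\rho/\lambda)=o_p(b\sqrt\lambda)$. With $N=B^{-1}(\mathbf I-\Gamma L)$, the solution is
$$
t+\eta=L(\bar{\mathbf u}+e_1)-\Sigma_\lambda e_2,\qquad\hat\zeta=N(\bar{\mathbf u}+e_1)+L^\top e_2 .
$$
By (2.4), $t+\eta=L\bar{\mathbf u}+o_p(b)$, and so $\eta=O_p(b)$.

The operator $N$ is symmetric and satisfies $0\preceq NBN=N\preceq\lambda^{-1}\mathbf I$. Consequently $\operatorname{Var}(\lambda N\bar{\mathbf u})\preceq\lambda b^2\mathbf I$, and each fixed coordinate of $\lambda\hat\zeta$ is $o_p(b)$. The first $d$ coordinates of (2.7) now give $\Psi(t)=K\eta+o_p(b)$. By (2.5),
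$$
\hat\theta_n=t+\eta+o_p(b)=\frac1n\sum_j\varphi_\lambda(X_j)+o_p(n^{-1/2}).
$$

*Step 4: the limit.* The summands are centered and bounded by $O(\lambda^{-1/2})=o(\sqrt n)$, so Lindeberg's condition holds. For each fixed $\mu>0$, their covariance is eventually at most $\Sigma_\mu(Q_n)$, which tends to $\Sigma_\mu(Q)$. Both assertions now follow from Lemma 2.1. ∎

**Remark 2.2.** The bound is consistently estimated by $(\hat\Gamma^\top(\hat W+\lambda\mathbf I)^{-1}\hat\Gamma)^{-1}$. This follows from Lemma 2.1, because $\hat W-W=o_p(\lambda)$ and $\hat\Gamma-\Gamma=o_p(\sqrt\lambda)$.

**Remark 2.3.** The function $\varphi$ is affine equivariant, so $\hat\theta_n$ is affine equivariant to first order. If $Q$ has a density, the device of Chakraborty and Chaudhuri (1996) makes it exactly so: use $d+1$ observations as a coordinate frame and compute (2.3) from the others. Conditioning on the frame shows that (1.4) persists. Remark 2.1 is not claimed for this variant.

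## 3. The information bound

We abbreviate "differentiable in quadratic mean" to DQM. The first lemma moves the center by reweighting directions. The second shows that every $Q$ can be approximated by a distribution to which the first applies, with almost no increase in information.

**Lemma 3.1.** *Let $P\in\mathcal Q$ have center $0$ and no atoms near $0$, and let $\mathcal E$ be a subspace of $\mathbb R^d$. Suppose that the laws $G_t$ of $S(X-t)$, $t\in\mathcal E$, are DQM at $0$. Let $-\gamma$ be the odd part of their score. Then (1.2) holds at $P$ for $h\in\mathcal E$ with $\gamma$ in place of $\ell$, and $\mathcal I_P(h)=E(h^\top\gamma)^2$ on $\mathcal E$. Moreover, for small $t\in\mathcal E$ there are laws $P_t\le3P$, angularly symmetric about $t$, with*
$$
dP_t/dP=1+t^\top\gamma(U)+o(\|t\|)\quad\text{in }L_2(P). \tag{3.1}
$$
*In particular, $P_t$ is DQM at $0$ with score $\gamma(U)$.*

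*Proof.* For $a\in\mathcal A$, differentiate $E\,a(X-t)=\int a\,dG_t$ at $t=0$. Dominated convergence applies on the left, since $|a(x-t)-a(x)|\le C\|t\|/\|x\|$, and DQM applies on the right. This gives (1.2). The formula for $\mathcal I_P$ follows, as $\mathcal A$ is dense among the odd functions in $L_2(G_0)$.

Let $g_t$ be a density of $G_t$ with respect to a symmetric measure $\mu$, and let $g_t^-(v)=g_t(-v)$. With $0/0=0$, define
$$
\beta_t=\frac{g_t-g_t^-}{g_t+g_t^-},\qquad
\frac{dP_t}{dP}(x)=\frac{1-\beta_t(S(x-t))}{1-\int\beta_t^2\,dG_t}.
$$
These do not depend on $\mu$. The function $(1-\beta_t)g_t=2g_tg_t^-/(g_t+g_t^-)$ is even, and its integral is $1-\int\beta_t^2\,dG_t$. So $P_t$ is a probability measure that is angularly symmetric about $t$.

It suffices to prove (3.1) along a sequence with $\tau=\|t\|\to0$ and $t/\tau\to h$. One $\mu$ serves the whole sequence. Put $k=-h^\top\gamma$ and write
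$$
\frac{\beta_t\sqrt{g_t}}\tau=\frac{\sqrt{g_t}-\sqrt{g_t^-}}\tau\cdot\frac{\big(\sqrt{g_t}+\sqrt{g_t^-}\big)\sqrt{g_t}}{g_t+g_t^-}.
$$
As $g_0$ is even, the first factor tends to $k\sqrt{g_0}$ in $L_2(\mu)$. The second is bounded and tends to one in measure on $\{g_0>0\}$. Hence $\beta_t\sqrt{g_t}/\tau\to k\sqrt{g_0}$ in $L_2(\mu)$. In particular, $\int\beta_t^2\,dG_t=O(\tau^2)$, so $P_t\le3P$ for small $t$.

Let $c$ be a continuous function on the sphere. Then $\|\beta_t/\tau-c\|_{L_2(G_t)}\to\|k-c\|_{L_2(G_0)}$, and $c(S(X-t))\to c(U)$ in $L_2(P)$. Therefore
$$
\limsup\big\|\beta_t(S(X-t))/\tau-k(U)\big\|_{L_2(P)}\le2\|k-c\|_{L_2(G_0)}.
$$
The right side can be made arbitrarily small, which proves (3.1). ∎

**Lemma 3.2.** *Let $Q\in\mathcal Q$ have center $0$ and $\mathcal D\ne\{0\}$. For each $\epsilon>0$, there is $P\in\mathcal U_\epsilon$ with center $0$ and no mass near $0$ that satisfies the hypothesis of Lemma 3.1 with $\mathcal E=\mathcal D$, and for which*
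$$
\mathcal I_P(h)\le(1+\epsilon)\mathcal I_Q(h),\qquad h\in\mathcal D .
$$
*If $Q$ has a density, $P$ can be taken within $\epsilon$ of $Q$ in total variation.*

*Proof.* We first clear a ball around the center. For $r\in(0,1)$, define a symmetric measure on the unit sphere by
$$
\nu_r(F)=\tfrac12E\Big((R^{-1}-r^{-1})_+\big(\mathbf 1_F(U)+\mathbf 1_F(-U)\big)\Big).
$$
Its mass $m_r$ tends to zero with $r$. Let $Q_r$ be the law of $\max(R,r)U$, and put $Q^*=(Q_r+\nu_r)/(1+m_r)$. This law is angularly symmetric about $0$. It tends to $Q$ in total variation, and $E_{Q^*}\|X\|^{-q}\le E_QR^{-q}+m_r$.

For $a\in\mathcal A$, the function $\partial_ha$ is even and homogeneous of degree $-1$. Since $1/\max(R,r)+(R^{-1}-r^{-1})_+=R^{-1}$,
$$
E_{Q^*}\partial_ha=\frac{E_Q\partial_ha}{1+m_r},\qquad E_{Q^*}a^2\ge\frac{E_Qa^2}{1+m_r}.
$$
Thus $\mathcal I_{Q^*}\le\mathcal I_Q$.

Next we smooth. Convolution can destroy (AS), so we use a random linear map. Let $X^*\sim Q^*$, and let $\Xi$ be an independent random linear map from $\mathbb R^d$ into $\mathcal D$. Choose it to have a density $p$ on the space of such maps, with $\sqrt p$ smooth and supported in $\{\|\xi\|\le1\}$. For $\delta\in(0,1)$, let $P$ be the law of $AX^*$, where $A=\mathbf I+\delta\Xi$.

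Invertible linear maps preserve (AS), and $\|AX^*\|\ge(1-\delta)\|X^*\|$. So $P$ has no mass near $0$, and $P\in\mathcal U_\epsilon$ for small $r$ and $\delta$. If $Q$ has a density, then $P\to Q$ in total variation, because linear changes of variables act continuously on $L_1$.

For $a\in\mathcal A$ we have $a\circ A\in\mathcal A$ and $(\partial_ha)\circ A=\partial_{A^{-1}h}(a\circ A)$. Conditioning on $A$ in (1.1) gives
$$
\mathcal I_P(h)\le E\,\mathcal I_{Q^*}(A^{-1}h)\le E\,\mathcal I_Q(A^{-1}h).
$$
Now $A^{-1}$ maps $\mathcal D$ onto itself, and $\mathcal I_Q$ is a positive definite quadratic form on $\mathcal D$. For small $\delta$, the right side is therefore at most $(1+\epsilon)\mathcal I_Q(h)$ there.

Finally, for $t\in\mathcal D$,
$$
AX^*-t=X^*+\delta\Big(\Xi-\frac{tX^{*\top}}{\delta\|X^*\|^2}\Big)X^* .
$$
Consider the family with densities $p(\xi+tx^\top/(\delta\|x\|^2))$ with respect to $Q^*(dx)\,d\xi$. It is DQM, since $\|x\|\ge r$ and $\sqrt p$ is smooth with compact support. Its image under the fixed map $(x,\xi)\mapsto S(x+\delta\xi x)$ is $G_t$, which is DQM by (A1). ∎

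*Proof of Theorem 1.1.* If $\mathcal D=\{0\}$, then $\Sigma=0$ and (i) is trivial. Otherwise take $\theta=0$ and $\epsilon'<\epsilon$. Let $P$ be given by Lemma 3.2 for $\epsilon'$, and let $P_t$, $t\in\mathcal D$, be given by Lemma 3.1.

We have $P_t\to P$ in total variation. Also, $\|x-t\|^{-q}$ is bounded and tends to $\|x\|^{-q}$ uniformly on the support of $P$. So $P_t\in\mathcal U_\epsilon$ for small $t$, and $\theta(P_t)=t$. By (A2), the lower limit in (i) is at least $\int\Lambda\,d\mathcal N(0,\Sigma')$, where
$$
c^\top\Sigma'c=\sup_{h\in\mathcal D}\{2c^\top h-\mathcal I_P(h)\}\ge\frac{c^\top\Sigma c}{1+\epsilon'}.
$$
Apply Anderson's lemma and let $\epsilon'\to0$ to obtain (i).

If the limit in (ii) exceeded the bound, the risk would exceed it by a fixed amount along some $n_k\to\infty$ and $P_k\in\mathcal U_{1/k}$. This contradicts Theorem 2.1 and Anderson's lemma. The remaining claims are in Theorem 2.1 and Remark 2.1. ∎

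**Regular estimators.** For smooth densities, $\Sigma$ is also the convolution bound. Regularity refers to DQM paths in $\mathcal Q$ along which the moment in (M) is bounded for some $q>1$. We use the condition

- **(F)** $Q$ has a density $f$ with finite Fisher information, that is, $\nabla\sqrt f\in L_2(\mathbb R^d)$.

**Theorem 3.1.** *Suppose that $Q\in\mathcal Q$ satisfies (F). Then $\mathcal D=\mathbb R^d$, and $\ell$ is the odd part of $v\mapsto-E(\nabla\log f(X)\mid U=v)$. The limit law of every regular estimator is a convolution of $\mathcal N(0,\Sigma)$ with another law. It equals $\mathcal N(0,\Sigma)$ if and only if the estimator has the expansion (1.4). The estimator of Theorem 1.1 is regular.*

*Proof of Theorem 3.1.* Take $\theta=0$. The laws of $X-t$ are DQM with score $\nabla\log f$. By (A1), Lemma 3.1 applies to $Q$ with $\mathcal E=\mathbb R^d$, and this identifies $\ell$. The Sobolev and Hölder inequalities give $\sup_tE_Q\|X-t\|^{-3/2}<\infty$. So the family $P_t\le3Q$ is admissible, and (A2) gives the statements on regular estimators.

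Now let $P_\tau$ be any admissible path with score $s$ and centers $\theta_\tau$. As in the proof of Theorem 2.1, $\theta_\tau\to0$ and $\Gamma(P_\tau)\to\Gamma$. By (2.1) and DQM,
$$
\Gamma\theta_\tau+o(\|\theta_\tau\|)=E_{P_\tau}\mathbf u(X)=\tau E(\mathbf us)+o(\tau).
$$
Thus $\theta_\tau=\tau h+o(\tau)$, where $\Gamma h=E(\mathbf us)$. It follows that $E(\varphi s)=\lim_{\lambda\to0}E(\varphi_\lambda s)=h$. Regularity follows from (1.4) and Le Cam's third lemma. ∎

**Failure of the tangent space bound.** Hristache and Patilea (2011) noted that a limit of bounds for finitely many constraints need not be the tangent space bound. In our model this happens already for Hölder densities. By Theorem 1.1, it is $\Sigma$ that still gives the minimax risk.

**Theorem 3.2.** *For each $\alpha\in(0,1)$ there is $Q\in\mathcal Q$ on $\mathbb R^2$, with a compactly supported $\alpha$-Hölder density, such that $\Sigma$ is positive definite but $\theta(P_\tau)-\theta(Q)=o(\tau)$ along every DQM path in $\mathcal Q$ through $Q$.*

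*Proof of Theorem 3.2.* Let $(s,\phi)=(1/\|X\|,\arg X)$ have density
$$
\frac{p(s)+\chi(s)\omega(\phi)}{2\pi},\qquad\omega(\phi)=\sum_{j\ge1}3^{-j\alpha}\cos(3^j\phi).
$$
Here $p$ is a smooth density supported in $[1,2]$. The function $\chi$ is smooth, with $|\chi|\sup|\omega|\le p$, $\int\chi=0$ and $\int s^2\chi\ne0$. The Weierstrass function $\omega$ is $\alpha$-Hölder. The angle $\phi$ is uniform, so $\theta=0$.

Since $\omega(\phi+\pi)=-\omega(\phi)$, the even part of the density is spherical. Only this part enters (1.1). Hence $\Sigma=2(ER^{-1})^{-2}\mathbf I$ by Example 1 below.

Let $t$ have small modulus $\delta$ and argument $\phi_0$. Then $\arg(X-t)=\phi+\delta s\sin(\phi-\phi_0)+O(\delta^2)$. Fix a small $z_0>0$, and choose $N=3^j$ with $z=N\delta\in[z_0,3z_0)$. With $J_0$ the Bessel function,
$$
E\,e^{-iN\arg(X-t)}=\tfrac12N^{-\alpha}\int\chi(s)J_0(zs)\,ds+O(\delta).
$$
Indeed, the main term comes from the frequency $N$ in $\omega$. Every other frequency of the density differs from $N$ by at least $2N/3$, so integration by parts bounds their total contribution by $O(1/N)$.

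As $J_0(y)=1-y^2/4+O(y^4)$, the integral is bounded away from zero if $z_0$ is small enough. But $N$ is odd, so the same expectation vanishes under every law with center $t$. Hence
$$
\|P-Q\|_{TV}\ge c\,\|\theta(P)\|^\alpha
$$
for all $P\in\mathcal Q$ with $\theta(P)$ small.

Moreover, $\theta(P)\to0$ as $P\to Q$ in total variation. This is because $\|E_QS(X-t)\|$ is continuous in $t$, vanishes only at $0$, and tends to one at infinity. Along a DQM path, $\|P_\tau-Q\|_{TV}=O(|\tau|)$, and so $\theta(P_\tau)=O(|\tau|^{1/\alpha})$. ∎

## 4. Efficiency of the classical medians

In this section, $Q\in\mathcal Q$ has center $0$ and a density $f$. For $x\ne0$, set
$$
\kappa(x)=\frac12\int_{\mathbb R}f(rx)|r|^{d-2}\,dr,\qquad g(x)=\frac12\int_{\mathbb R}f(rx)|r|^{d-1}\,dr .
$$
These functions are even and homogeneous of degrees $1-d$ and $-d$. On the sphere, $g$ is the density of $U$ with respect to the surface measure $\sigma$.

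**Theorem 4.1.** *A vector $h$ lies in $\mathcal D$ if and only if $\partial_h\kappa=-gk$, as distributions on $\mathbb R^d\setminus\{0\}$, for some odd function $k$ of the direction with $Ek^2(U)<\infty$. In that case $k=h^\top\ell$. Thus, when $\mathcal D=\mathbb R^d$,*
$$
\ell=-\frac{\nabla\kappa}g,\qquad\Sigma^{-1}=\int\frac{\nabla\kappa\,\nabla\kappa^\top}g\,d\sigma .
$$

**Remark 4.1.** Up to scale, $\{\kappa\ge1\}$ is the star body of order $d-1$ that Ball (1988) associated with the even part of $f$. The efficient score is normal to its boundary.

*Proof of Theorem 4.1.* For an odd test function $\psi$ on $\mathbb R^d\setminus\{0\}$, put $a(x)=\int_0^\infty\psi(rx)\,dr/r$. Every smooth $a\in\mathcal A$ arises in this way. Polar coordinates give
$$
\int\kappa\,\partial_h\psi\,dx=\int\kappa\,\partial_ha\,d\sigma=E\,\partial_ha(X),\qquad\int gk\psi\,dx=E\big(a(U)k(U)\big).
$$
For even $\psi$, both integrals over $\mathbb R^d$ vanish. So $\partial_h\kappa=-gk$ is equivalent to the identity $E\,\partial_ha=E(ak)$ on $\mathcal A$, which is (1.2). ∎

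**Example 1.** Let $f(x)=f_0(\|x\|_*)$ for a norm $\|\cdot\|_*$. Then
$$
\ell(x)=(d-1)\,E\big(\|X\|_*^{-1}\big)\,\nabla\|x\|_* .
$$
If $\|x\|_*^2=x^\top Ax$, this gives $\Sigma=d(d-1)^{-2}(E\|X\|_*^{-1})^{-2}A^{-1}$. This is the asymptotic covariance of the affine equivariant median of Hettmansperger and Randles (2002), which is therefore optimal at elliptical distributions. For independent standard Laplace coordinates, $\ell(x)$ is the vector of coordinate signs, and the componentwise median is efficient.

**Example 2.** Let $f(x)=(1+c\operatorname{sign}(x_1x_2))/4$ on $[-1,1]^2$, with $0<c\le1$. Then $\kappa$ jumps across both axes, so $\mathcal D=\{0\}$ and $\hat\theta_n=o_p(n^{-1/2})$. The spatial and componentwise medians have efficiency zero.

**The spatial median.** Its asymptotic covariance is $K^{-1}E(UU^\top)K^{-1}$, which is at least $\Sigma$ by (1.3). Apart from the following cases, EL-weighting strictly improves it.

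**Theorem 4.2.** *The spatial median has asymptotic covariance $\Sigma$ if and only if there is a symmetric positive definite $A$ such that, a.e. on the sphere,*
$$
\kappa(v)\propto(v^\top Av)^{-(d-1)/2},\qquad g(v)\propto(v^\top Av)^{-(d+1)/2}. \tag{4.1}
$$

Among elliptical distributions, (4.1) selects the spherical ones, in agreement with Magyar and Tyler (2011).

*Proof of Theorem 4.2.* By (1.3), equality holds if and only if $K^{-1}U=\Sigma\ell(U)$ a.s. By (1.2), this is equivalent to $\mathcal D=\mathbb R^d$ and $\ell(U)=AU$ for some matrix $A$. Theorem 4.1 then shows that (4.1) is sufficient.

For necessity, we first show that $A$ is symmetric and positive definite, using the extremal position of Lewis (1978). Minimize $E(U^\top CU)^{1/2}$ over symmetric positive definite $C$ with $\det C=1$. A minimizer exists because $\min_{\|v\|=1}E|v^\top U|>0$. With $F(x)=(x^\top Cx)^{1/2}$, the Lagrange condition is $E(UU^\top/F(U))=cC^{-1}$ for some $c>0$. The components of $\nabla F=Cx/F$ lie in $\mathcal A$, so (1.2) gives
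$$
E\,\nabla^2F(X)=C\,E\big(UU^\top/F(U)\big)A^\top=cA^\top .
$$
The left side is symmetric and positive definite, hence so is $A$.

By Theorem 4.1, $\nabla\kappa=-gAx/\|x\|$. Euler's identity gives $(d-1)\kappa=g\,x^\top Ax/\|x\|$. It follows that $\kappa(x)(x^\top Ax)^{(d-1)/2}$ has zero gradient on the connected set $\mathbb R^d\setminus\{0\}$. It is therefore constant, and both parts of (4.1) follow. ∎

**The halfspace median.** Put $s_c(x)=2\cdot\mathbf 1[c^\top x\ge0]-1$. A halfspace (Tukey) median is a maximizer of
$$
t\mapsto\inf_{\|c\|=1}\frac1n\sum_{j=1}^ns_c(X_j-t).
$$
Its limit distribution was studied by Bai and He (1999). It uses the signs of all projections, but does not combine them efficiently.

**Theorem 4.3.** *Assume (F) and $f>0$ a.e. Then no sequence of halfspace medians has the expansion (1.4). Hence none is efficient in the sense of Theorem 3.1.*

*Proof of Theorem 4.3.* Let $\mathcal C$ be the space of odd continuous functions on the sphere with the supremum norm. The components of $m(c)=E(s_c(X)\ell(U))$ belong to $\mathcal C$. Since $\int c\,s_c(x)\,d\sigma(c)$ is a positive multiple of $S(x)$, the matrix $\int c\,m(c)^\top d\sigma(c)$ is a positive multiple of $K$. So $m\not\equiv0$.

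By DQM and Theorem 3.1, $E\,s_c(X-t)=-m(c)^\top t+o(\|t\|)$ uniformly in $c$. Halfspaces form a Donsker class, and $\sup_cE(s_c(X-t)-s_c(X))^2\to0$ as $t\to0$. Therefore, uniformly in $c$ and in bounded $h$,
$$
n^{-1/2}\sum_js_c(X_j-n^{-1/2}h)=n^{-1/2}\sum_js_c(X_j)-m(c)^\top h+o_p(1).
$$
The first term on the right and $n^{-1/2}\sum_j\varphi(X_j)$ converge jointly to a centered Gaussian pair $(\mathbb G,Z)$ in $\mathcal C\times\mathbb R^d$.

Suppose that halfspace medians have the expansion (1.4), and put $Y=\mathbb G-m^\top Z$. The infimum of an odd function is minus its norm. Passing to the limit in the maximizing property, we find that $y=Y$ almost surely satisfies
$$
\|y\|_\infty\le\|y-m^\top h\|_\infty\quad\text{for all }h\in\mathbb R^d. \tag{4.2}
$$
By continuity, (4.2) holds on the support $\mathcal L$ of $Y$. As $Y$ is centered Gaussian, $\mathcal L$ is a closed linear subspace.

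The closed subspace $\mathcal L+\{m^\top h:h\in\mathbb R^d\}$ contains $\mathbb G$ almost surely. If an odd signed measure $\mu$ annihilates it, then
$$
0=\operatorname{Var}\Big(\int\mathbb G\,d\mu\Big)=E\Big(\int s_c(X)\,d\mu(c)\Big)^2 .
$$
Since $f>0$, (A3) gives $\mu=0$. So that subspace is all of $\mathcal C$, and $\mathcal L$ has finite codimension.

We finish with an argument in the style of Daugavet (1963). Choose $m_0=m^\top h_0$ of norm one, and an open cap $O$ on which $m_0\ge1/2$. Since $d\ge2$, there are $y_1,y_2,\dots\in\mathcal C$ of norm one, nonnegative on $O$, with disjoint supports in $O\cup(-O)$. They converge weakly to zero, so their distances to $\mathcal L$ tend to zero. But $\|y_k-m_0/2\|_\infty\le3/4$ for all $k$. This contradicts (4.2). ∎

## 5. Efficiency relative to maximum likelihood

If $f$ were known up to location, the information would be $\mathcal J=E(\nabla\log f\,\nabla\log f^\top)$. For well-conditioned log-concave densities, the total information lost by assuming only (AS) is bounded independently of the dimension.

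**Theorem 5.1.** *Let $f=e^{-V}$, where $V$ is even and $C^2$ with $\alpha\mathbf I\preceq\nabla^2V\preceq\beta\mathbf I$ for some $\alpha>0$. Then*
$$
\Sigma^{-1}\preceq\mathcal J,\qquad\operatorname{tr}(\mathcal J-\Sigma^{-1})\le\beta,\qquad\frac1d\operatorname{tr}(\mathcal J^{-1}\Sigma^{-1})\ge1-\frac\beta{\alpha d}.
$$

*Proof of Theorem 5.1.* Since $V$ is even, Theorem 3.1 gives $\ell(U)=E(\nabla V(X)\mid U)$. Hence $\mathcal J-\Sigma^{-1}=E\operatorname{Var}(\nabla V(X)\mid U)$.

Given $U=v$, the radius has density proportional to $\exp(-V(rv)+(d-1)\log r)$. Its potential has second derivative at least $v^\top\nabla^2V(rv)v$. Applying (A4) to each coordinate of $r\mapsto\nabla V(rv)$ and summing, we get
$$
\operatorname{tr}\operatorname{Var}(\nabla V(X)\mid U=v)\le E\Big(\frac{\|\nabla^2V(X)v\|^2}{v^\top\nabla^2V(X)v}\,\Big|\,U=v\Big)\le\beta .
$$
The last claim follows from $\mathcal J=E\nabla^2V(X)\succeq\alpha\mathbf I$. ∎

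At the standard normal distribution, $\Sigma^{-1}=e_d\mathbf I$ with $e_d=(E\|X\|)^2/d$. These are the efficiencies that Brown (1983) found for the spatial median. By Theorem 3.1, they are a ceiling for every estimator that is regular under angular symmetry. In particular, no such bivariate median has efficiency above $\pi/4$ relative to the mean.

The componentwise median has asymptotic covariance $(\pi/2)\mathbf I$ here. It therefore retains the fraction $2/(\pi e_d)$ of the information available to a median, which quantifies the loss that Wang and Peng (2023) asked about.

**Table 1.** Asymptotic efficiencies at the standard normal distribution.

| $d$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Efficient median relative to the mean | 0.785 | 0.849 | 0.905 | 0.951 | 1 |
| Componentwise relative to efficient median | 0.811 | 0.750 | 0.703 | 0.669 | 0.637 |

## Appendix

The following published results were used above.

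**(A1)** If $P_t$ is DQM at $0$ with score $s$, and $T$ is a measurable map not depending on $t$, then the laws of $T$ are DQM at $0$ with score $E(s\mid T)$. See Le Cam and Yang (1988).

**(A2)** Let $P_t$, $t\in\mathbb R^k$, be DQM at $0$ with score $s$ and nonsingular information $J$. Let $D$ be a matrix, and put $V=DJ^{-1}D^\top$. Every sequence of estimators of $Dt$ has lower limiting maximal $\Lambda$-risk, over any neighborhood of $0$, at least $\int\Lambda\,d\mathcal N(0,V)$. The limit law of a regular estimator has $\mathcal N(0,V)$ as a convolution factor. It equals $\mathcal N(0,V)$ if and only if the estimator is asymptotically linear with influence function $DJ^{-1}s$. See van der Vaart (1998), Theorems 8.8 and 8.11 and Lemma 8.14.

**(A3)** If $\mu$ is an odd finite signed measure on the sphere and $\mu\{c:c^\top v\ge0\}=0$ for $\sigma$-almost every $v$, then $\mu=0$. This holds because the hemispherical transform has nonzero multipliers on all odd spherical harmonics. See Rubin (1999).

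**(A4)** If $Y$ has density proportional to $e^{-v}$ on an interval, with $v''>0$, then $\operatorname{Var}k(Y)\le E(k'(Y)^2/v''(Y))$ for every square-integrable $C^1$ function $k$. See Brascamp and Lieb (1976).
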